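# A Sharp Condition-Number Threshold for Elementary Estimators of Sparse Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Elementary estimators learn a sparse Gaussian graphical model (sGGM) by thresholding the sample covariance, inverting it, and sparsifying the result. Their guarantees require a sparse covariance matrix as well as a sparse graph. We determine when a sparse graph is enough. For models with $p$ variables, maximum degree $d\ge3$ and condition number at most $\kappa$, the answer changes at the Ramanujan ratio
$$\kappa_d=\frac{d+2\sqrt{d-1}}{d-2\sqrt{d-1}}.$$
Below $\kappa_d$, covariance thresholding is consistent in spectral norm from $n\gg\log p$ samples, and its inverse has entrywise error $O(\sqrt{\log p/n})$. Above $\kappa_d$, *every* estimator that computes each covariance entry from the two corresponding variables needs $p^{1-o(1)}$ samples for its risk to vanish. This is essentially the requirement of the unregularized sample covariance. In the same regime, the error of the joint elementary estimator JEEK can diverge. Finally, an imaginary ridge followed by a bounded number of matrix products restores the rate $\sqrt{\log p/n}$ for every $d$ and $\kappa$.

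## 1 Introduction

Gene networks and brain connectivity maps are often estimated from far fewer samples than variables, and for many tissues or subjects at once. The sGGM describes each data set by a Gaussian law whose precision matrix $\Omega=\Sigma^{-1}$ is sparse. At the scale of these applications, computing time matters as much as accuracy.

Existing estimators fall into two groups. (1) Penalized likelihood, neighborhood regression and constrained $\ell_1$ minimization solve large convex programs. (2) Elementary estimators (Yang et al., 2014) invert a thresholded sample covariance and then work entry by entry. JEEK (Wang, Sekhon and Qi, 2018) uses the second approach to handle multiple tasks and prior knowledge.

The analysis of the second group assumes that the rows of $\Sigma$ lie in an $\ell_q$ ball with $q<1$. The graphical model makes no such assumption, and a sparse $\Omega$ usually has a dense inverse. The existing theory does not say whether the assumption is needed, or whether a better thresholding rule could remove it.

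This paper answers both questions for every $d\ge3$ and every $\kappa\ne\kappa_d$. Its contributions are:

- **Sharp threshold:** The sample size needed by the best entry-by-entry covariance estimator jumps from order $\log p$ to $p^{1-o(1)}$ at $\kappa_d$. The lower bound allows arbitrary functions of each pair of data columns. (Theorems 1 and 2)
- **Failure after inversion:** Above $\kappa_d$, a single model makes the elementary proxy diverge at all threshold levels between the noise level and a constant. JEEK inherits the error. (Theorem 4)
- **Closed-form repair:** A modified proxy has error $O(\sqrt{\log p/n})$ on both sides of the threshold. (Section 3 and Theorem 5)

For orientation, $\kappa_3\approx34$, $\kappa_5=9$, $\kappa_{10}=4$, and $\kappa_d\to1$ as $d\to\infty$.

*Att:* Numbers beginning with "S:" refer to the appendix, which contains the proofs.

*Notations:* $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute entry. We write $D=d-1$. Positive constants $c,C$ may change between lines. They depend only on $d$, $\kappa$ and the exponent $q$ or $\eta$ in the statement at hand.

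## 2 Background

**Sparse Gaussian graphical model (sGGM):** Fix $d\ge3$ and $\kappa>1$. Let $\mathcal G_p(d,\kappa)$ be the set of symmetric $p\times p$ matrices with at most $d$ nonzero off-diagonal entries per row and with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. We observe $n$ independent samples from $N(0,\Omega^{-1})$. Let $X_j\in\mathbb R^n$ hold the observations of variable $j$, and let $\hat\Sigma_{jk}=X_j^\top X_k/n$. Smaller models are embedded in dimension $p$ by adding independent standard normal variables.

Put $v_n=a\sqrt{\log p/n}$. By Bernstein's inequality, $a=a(\kappa)$ can be chosen so that the event
$$\mathcal E=\{\|\hat\Sigma-\Sigma\|_\infty\le v_n/2\}$$
has probability at least $1-p^{-4}$ whenever $v_n\le1$.

**Elementary estimators (EE):** Let $\rho_v(x)=\operatorname{sign}(x)(|x|-v)_+$. The operator $T_v$ applies $\rho_v$ off the diagonal and adds $v$ on the diagonal. The *proxy backward mapping* is $[T_v(\hat\Sigma)]^{-1}$. EE soft-thresholds this matrix.

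**JEEK:** Given $K$ tasks and positive weight matrices $W_I^{(i)},W_S$, JEEK minimizes a weighted $\ell_1$ norm of the shared and individual parts of the precision matrices, subject to
$$\big|\Omega^{(i)}_{jk}-[T_v(\hat\Sigma^{(i)})]^{-1}_{jk}\big|\le\lambda_n\min\{(W_I^{(i)})_{jk},(W_S)_{jk}\}.\tag{1}$$

**Pairwise estimators:** Call an estimator $\tilde\Sigma$ *pairwise* if $\tilde\Sigma_{jk}=f_{jk}(X_j,X_k)$ for measurable functions $f_{jk}$, which may depend on $n,p,d,\kappa$. Examples are hard, soft and SCAD thresholding at preset levels, variance-adaptive thresholding, thresholded rank correlations, and tapering by a fixed weight matrix. Define
$$\mathcal R_{\rm pair}(n,p)=\inf_{\tilde\Sigma\text{ pairwise}}\ \sup_{\Omega\in\mathcal G_p(d,\kappa)}\mathbb E\|\tilde\Sigma-\Sigma\|^2 .$$

## 3 Proposed Method: Shifted Elementary Estimator (SEE)

### 3.1 The sparsity that a graph implies

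Set
$$\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad q_*=\frac{\log D}{\log(\sqrt D/\theta)}.$$
Lemma S:1 shows that the rows of $\Sigma$ lie in a bounded $\ell_q$ ball for every $q\in(q_*,2)$. We always have $q_*<2$, whereas
$$q_*<1\iff\theta\sqrt D<1\iff\kappa<\kappa_d .$$
So the thresholding error always has small rows in $\ell_2$, even when its spectral norm is large. SEE uses only this row bound.

### 3.2 Solution of SEE

A real symmetric matrix plus $\mathrm i\tau I$ has an inverse of norm at most $1/\tau$. This gives a stable pilot. We refine it with the debiasing step of Janková and van de Geer (2015), which is a Newton step for matrix inversion.

**Algorithm 1 (SEE).** *Input:* $\hat\Sigma$, an exponent $q\in(q_*,2)$, and a sufficiently large constant $C_1=C_1(d,\kappa,q)$.

1. Set $v=v_n$, $\tau=v^{1-q/2}$, $e_0=C_1\tau$ and $J=\lceil\log_2\frac2{2-q}\rceil$.
2. Compute $B_0=\operatorname{Re}\,[T_v(\hat\Sigma)+\mathrm i\tau I]^{-1}$.
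3. For $r=0,\dots,J-1$, apply $\rho_{e_r}$ to every entry of $B_r$ to obtain $\bar B_r$. Set $B_{r+1}=2\bar B_r-\bar B_r\hat\Sigma\bar B_r$ and $e_{r+1}=C_1(e_r^2+v)$.
4. Output $\hat\Omega=\rho_{e_J}(B_J)$.

The number of steps does not depend on $n$ or $p$. The matrix $B_J$ can replace the proxy in Eq. (1) without any other change to JEEK.

## 4 Theoretical Analysis

**Below the threshold:** Here covariance sparsity holds automatically.

**Theorem 1.** *Let $\kappa<\kappa_d$, $q\in(q_*,1)$ and $v=v_n\le c$. For every $\Omega\in\mathcal G_p(d,\kappa)$,*
$$\mathbb E\|T_v(\hat\Sigma)-\Sigma\|^2\le C(\log p/n)^{1-q}.$$
*On $\mathcal E$, also $\|[T_v(\hat\Sigma)]^{-1}-\Omega\|_\infty\le C\sqrt{\log p/n}$.*

*Proof.* See Section S:1.

**Above the threshold:** The next theorem is the main result.

**Theorem 2.** *Let $\kappa>\kappa_d$ and $\eta\in(0,1)$. There is $c_0=c_0(d,\kappa,\eta)>0$ such that, for all sufficiently large $p$ and all $n\le p^{1-\eta}$,*
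$$\mathcal R_{\rm pair}(n,p)\ge c_0 .$$

*Proof.* See Sections S:2 and S:3.

The exponent $1$ cannot be improved, since $\hat\Sigma$ is pairwise and has vanishing risk when $n\gg p$. The theorem also covers $K$ identical tasks, with $n$ equal to the total sample size.

The proof builds a model in which a typical row of $\Sigma$ has about $t^{-r}$ entries of order $t^r$, for every $r$. Each scale therefore carries the same $\ell_1$ mass. This becomes possible just above $\kappa_d$. Within a scale, a quarter of the entries equal $3x$ and the rest equal $-x$, so they cancel. A useful rule must keep large entries and suppress tiny ones, and somewhere in between it disturbs this cancellation. Summed over scales, the disturbance telescopes to a multiple of $\log3$, however gradual the transition is.

**Corollary 3.** *Let $\kappa>\kappa_d$, $n\le p^{1/4}$ and $p\to\infty$. For every pairwise $\tilde\Sigma$ there is $\Omega\in\mathcal G_p(d,\kappa)$ such that, with probability tending to one, $\|\tilde\Sigma-\Sigma\|\ge c$ and either $\tilde\Sigma$ is singular or $\|\tilde\Sigma^{-1}-\Omega\|\ge c$.*

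*Proof.* See Section S:3.4.

**Entrywise error of the proxy and of JEEK:** EE and JEEK need only entrywise accuracy of the proxy. This also fails above $\kappa_d$.

**Theorem 4.** *Let $\kappa>\kappa_d$. There are constants $C_0,v_0>0$ with the following property. For all large $n$ and all $p\ge n^{C_0}$ with $v_n\le v_0$, there is $\Omega\in\mathcal G_p(d,\kappa)$ such that, with probability at least $1-1/n$, simultaneously for all $v\in[v_n,v_0]$,*
$$T_v(\hat\Sigma)\text{ is singular}\qquad\text{or}\qquad\|[T_v(\hat\Sigma)]^{-1}\|_\infty\ge n .$$

*Proof.* See Section S:4.

Suppose one task follows this model and the right side of Eq. (1) is at most $n/2$ for all entries. On the event of Theorem 4, JEEK is then undefined or has entrywise error at least $n/2-\sqrt\kappa$. This holds for any other tasks, and even if the weights and $v\in[v_n,v_0]$ are chosen using both the data and the true graph.

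**Error bounds of SEE:** The models above $\kappa_d$ are not statistically hard.

**Theorem 5.** *Let $\kappa>1$ be arbitrary and $v_n\le c$. For every $\Omega\in\mathcal G_p(d,\kappa)$, on $\mathcal E$,*
$$\|B_J-\Omega\|_\infty+\|\hat\Omega-\Omega\|+\|\hat\Omega^{-1}-\Sigma\|\le C\sqrt{\log p/n}.$$
*Moreover, $\hat\Omega$ has no false edges.*

*Proof.* See Section S:1.

## 5 Connecting to Relevant Studies

Table 1 compares the methods on $\mathcal G_p(d,\kappa)$.

*Table 1: Behavior on the two sides of the threshold.*

| Method and criterion | $\kappa<\kappa_d$ | $\kappa>\kappa_d$ |
|---|---|---|
| Best pairwise estimator, vanishing spectral risk | $n\gg\log p$ suffices | needs $n\ge p^{1-o(1)}$ |
| EE and JEEK proxy, entrywise error | $O(\sqrt{\log p/n})$ | can diverge |
| SEE, entrywise and spectral error | $O(\sqrt{\log p/n})$ | $O(\sqrt{\log p/n})$ |

**Elementary estimators:** Yang et al. (2014) and Wang, Sekhon and Qi (2018) assume covariance sparsity, so Theorem 4 lies outside their hypotheses. It shows that this hypothesis cannot be dropped. Fattahi and Sojoudi (2019) give a different closed form, under conditions that make thresholding and the graphical lasso select the same graph.

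**Covariance thresholding:** Bickel and Levina (2008), Rothman et al. (2009) and Cai and Liu (2011) prove spectral bounds on $\ell_q$ balls with $q<1$. Theorem 1 combines their argument with the polynomial approximation method of Demko et al. (1984), and we claim little novelty for it. The new fact is that this argument is sharp for bounded-degree graphs, against every pairwise estimator. Guillot and Rajaratnam (2015) show that soft thresholding can destroy positive definiteness. The proof of Theorem 4 exhibits this loss at vanishing threshold levels, with fixed degree and condition number.

**Limits of simple estimators:** Bento and Montanari (2009) show that correlation thresholding and related methods fail for strongly coupled Ising models. Heinävaara et al. (2016) study inconsistency of $\ell_1$-penalized precision estimators. These works concern specific procedures.

**Optimal rates:** Optimization-based estimators already attain the entrywise rate $\sqrt{\log p/n}$ without covariance sparsity (Ren et al., 2015; Cai et al., 2016). Theorem 5 attains it in closed form.

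**Spectral graph theory:** The number $\kappa_d$ bounds the ratio of the nontrivial Laplacian eigenvalues of a $d$-regular Ramanujan graph. Our construction uses the random signing theorem of Mohanty et al. (2020) and the classical generating function of non-backtracking walks. The associated matrix is known as the Bethe Hessian (Saade et al., 2014). We also use IMS localization, Mehler's expansion and Frullani's integral.

## 6 Conclusions

For bounded-degree Gaussian graphical models, the Ramanujan ratio marks where entry-by-entry covariance regularization stops working. Above it, no choice of rule gives uniform spectral consistency from $p^{1-\eta}$ samples, but changing the inversion step gives an accurate closed-form estimator.

The lower bounds are worst-case and asymptotic, and we report no experiments. We have not settled $\kappa=\kappa_d$, threshold levels below $v_n$ in Theorem 4, or pairwise rules that are told the true graph.

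---

# Appendix

## S:1 Proofs of the Upper Bounds

**Lemma S:1.** *If $\Omega\in\mathcal G_p(d,\kappa)$ and $q\in(q_*,2)$, then $\max_j\sum_k|\Sigma_{jk}|^q\le C$.*

*Proof.* Chebyshev approximation gives a polynomial $P_r$ of degree $r$ with $|1/x-P_r(x)|\le C\theta^r$ on $[\kappa^{-1/2},\kappa^{1/2}]$ (see Demko et al., 1984). The matrix $P_{r-1}(\Omega)$ vanishes at pairs whose graph distance is $r$. Hence the entries of row $j$ of $\Sigma$ at distance $r$ have $\ell_2$ norm at most $C\theta^r$.

There are at most $dD^{r-1}$ such entries. By Hölder's inequality, their $q$-th absolute powers sum to at most $C(D^{1-q/2}\theta^q)^r$. This is summable because $q>q_*$. Entries between different components vanish. ∎

Let $v=v_n$ and $\Delta=T_v(\hat\Sigma)-\Sigma$. On $\mathcal E$ we have $\|\Delta\|_\infty\le3v/2$, and $|\Delta_{jk}|\le3\min(|\Sigma_{jk}|,v)$ for $j\ne k$. Lemma S:1 gives
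$$\max_j\sum_k|\Delta_{jk}|^s\le Cv^{s-q}\qquad\text{for }s\in\{1,2\},\ s\ge q.\tag{2}$$

Let $z\in\mathbb C$ be such that $M=[T_v(\hat\Sigma)+zI]^{-1}$ exists. Using the resolvent identity twice,
$$M-\Omega=-\Omega(\Delta+zI)\Omega+\Omega(\Delta+zI)M(\Delta+zI)\Omega .$$
The columns of $\Omega$ have bounded $\ell_1$ norm. By Eq. (2) with $s=2$,
$$\|M-\Omega\|_\infty\le C(v+|z|)+C\|M\|\,(v^{1-q/2}+|z|)^2.\tag{3}$$

**Proof of Theorem 1.** On $\mathcal E$, Eq. (2) with $s=1$ gives $\|\Delta\|\le Cv^{1-q}$. For small $v$, the inverse of $T_v(\hat\Sigma)$ therefore has bounded norm. Eq. (3) with $z=0$ bounds its entrywise error by $C(v+v^{2-q})\le Cv$.

In all cases $\|\Delta\|\le p(v+\|\hat\Sigma-\Sigma\|_\infty)$, and Bernstein's inequality gives $\mathbb E\|\hat\Sigma-\Sigma\|_\infty^4\le Cv^4$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $Cv^2$ to the squared risk. ∎

**Proof of Theorem 5.** Eq. (3) with $z=\mathrm i\tau$ and $\|M\|\le1/\tau$ gives $\|B_0-\Omega\|_\infty\le e_0$.

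Suppose $\|B_r-\Omega\|_\infty\le e_r\le1$. Then $\bar B_r$ is supported within the support of $\Omega$, and $\|\bar B_r-\Omega\|_\infty\le2e_r$. The identity
$$B_{r+1}-\Omega=-(\bar B_r-\Omega)\Sigma(\bar B_r-\Omega)-\bar B_r(\hat\Sigma-\Sigma)\bar B_r$$
gives $\|B_{r+1}-\Omega\|_\infty\le C(e_r^2+v)\le e_{r+1}$.

By induction, $e_r\le C(\tau^{2^r}+v)$ for $r\le J$. So all $e_r\le1$ when $v$ is small, and $e_J\le Cv$. The symmetric matrix $\hat\Omega-\Omega$ has at most $d+1$ nonzero entries per row, each at most $2e_J$ in size. This gives the spectral bound, and the bound for $\hat\Omega^{-1}$ follows. ∎

## S:2 Construction of the Hard Models

From now on $\kappa>\kappa_d$. We use two published results.

**(ES)** (Erdős and Sachs, 1963.) For all $d,\ell\ge3$ there is a $d$-regular graph of girth at least $\ell$ with at most $4D^\ell$ vertices.

**(MOP)** (A special case of the random signing theorem of Mohanty et al., 2020.) Fix $d\ge3$ and $\gamma,\zeta>0$, and let $N$ be large. Give independent uniform signs to the edges of any $d$-regular graph with $N$ vertices and girth at least $\gamma\log N$. With probability at least $1-N^{-10}$, the signed adjacency matrix has norm at most $2\sqrt D+\zeta$.

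Let $\Gamma$ be such a graph. Delete each edge independently with probability $\delta$, and call the remaining edges *open*. A *port* is a vertex incident to a deleted edge.

Independently, draw uniform edge signings $\sigma_1,\sigma_2$ and put $\sigma_3=\sigma_1\sigma_2$. All walks below are non-backtracking. For a walk $w$, let $\sigma_l(w)$ be the product of its signs, and set
$$\chi(w)=\sigma_1(w)+\sigma_2(w)+\sigma_3(w)\in\{3,-1\}.$$
For $j\ne k$, define
$$Z^L_{jk}=\sum_{\substack{w:j\to k\text{ open}\\|w|\le L}}t^{|w|}\chi(w).$$

Since $\theta\sqrt D>1$, we can fix $t_1,t_2$ with
$$1/D<t_1\le0.55,\qquad t_1\sqrt D<\theta,\qquad t_1<t_2<1/\sqrt D .$$
Put $\nu=\sqrt{t_1/t_2}\in(t_1,1)$.

**Lemma S:2.** *There are $s_0,C>0$ depending only on $d,\kappa$, and $\delta_0>0$ depending also on $\gamma$, with the following property. Let $\delta\le\delta_0$, $|t|\le t_1$ and $N$ be large. On an event $\mathcal A$ of probability at least $1-N^{-9}$:*

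*(i) $Z_{jk}=\lim_LZ^L_{jk}$ exists, and $|Z_{jk}-Z^L_{jk}|\le C\nu^L$ for all $L\ge0$.*

*(ii) For every $s\in(0,s_0]$, some model in $\mathcal G_{9N}(d,\kappa)$ has unit-variance coordinates $Y_j$, indexed by the ports, with $\operatorname{Cov}(Y_j,Y_k)=sZ_{jk}$ for $j\ne k$.*

*Proof.* Let $A_l$ be the adjacency matrix of the open graph signed by $\sigma_l$. Let $Q$ be the diagonal matrix of open degrees minus one, and put
$$H_l(z)=I-zA_l+z^2Q .$$
Let $A_{l,r}$ count signed open walks of length $r$. Then $A_l^2=A_{l,2}+Q+I$, and $A_{l,r}A_l=A_{l,r+1}+A_{l,r-1}Q$ for $r\ge2$. Hence, as power series,
$$(1-z^2)H_l(z)^{-1}=\sum_{r\ge0}z^rA_{l,r}.\tag{4}$$

*Step 1: the spectrum.* Fix a small $\zeta>0$, depending only on $d,\kappa$. We claim that, with probability at least $1-N^{-9}$, for each $l$ and every real $|z|\le t_2$, the spectrum of $H_l(z)$ lies within $2\zeta$ of
$$I_z=[(1-|z|\sqrt D)^2,\ (1+|z|\sqrt D)^2].$$

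On the non-port vertices, $H_l(z)$ agrees with the corresponding matrix for the undeleted graph. By (MOP), this principal submatrix has spectrum within $\zeta$ of $I_z$.

Next consider a signed forest of maximum degree at most $d$. Its signs can be removed by diagonal conjugation. By Eq. (4), $(1-z^2)H(z)^{-1}$ then has entries $z^{\operatorname{dist}(j,k)}$ on each component. This is a principal submatrix of the same operator on the infinite $d$-regular tree, whose adjacency norm is $2\sqrt D$. So for a forest the spectrum of $H(z)$ lies in $I_z$.

Choose an integer $h$ with $2d/h^2\le\zeta$. Let $U$ be the set of vertices within $\Gamma$-distance $h$ of a port. If $U$ contains a cycle, it contains a geodesic of length $\ell=\lfloor\frac12\gamma\log N\rfloor$. Vertices spaced $2h+2$ apart on a geodesic belong to $U$ independently, each with probability at most $d^{h+2}\delta$. Thus $U$ induces a forest except with probability
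$$Nd^\ell(d^{h+2}\delta)^{\ell/(2h+2)}\le N^{-10},$$
provided $\delta_0$ is small.

Let $\varphi_j=\frac\pi2\min\{1,\operatorname{dist}(j,\text{ports})/h\}$. Put $P_1=\operatorname{diag}(\cos\varphi_j)$ and $P_2=\operatorname{diag}(\sin\varphi_j)$, so that $P_1^2+P_2^2=I$. For $H=H_l(z)$, the matrix $H-P_1HP_1-P_2HP_2$ has entries $H_{jk}(1-\cos(\varphi_j-\varphi_k))$. Its norm is at most $2d/h^2\le\zeta$.

On the support of $P_1$, $H$ agrees with the matrix of the open forest on $U$. The support of $P_2$ contains no port. Adding the two quadratic forms proves the claim. Let $\mathcal A$ be the event in the claim.

*Step 2: convergence.* For small $\zeta$, Step 1 gives $H_l(z)\succ0$ for real $|z|\le t_2$. For a complex unit vector $x$, factor the real polynomial
$$x^*H_l(z)x=(1-\alpha_1z)(1-\alpha_2z).$$
If the $\alpha_i$ are real, positivity gives $|\alpha_i|<1/t_2$. Otherwise $|\alpha_i|^2=x^*Qx\le D<1/t_2^2$. Hence $\|H_l(z)^{-1}\|\le(1-|z|/t_2)^{-2}$ for complex $|z|<t_2$. Cauchy's estimate in Eq. (4), at radius $\sqrt{t_1t_2}$, gives $\|t^rA_{l,r}\|\le C\nu^r$. This proves (i).

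*Step 3: adding three fields without exceeding degree $d$.* Take independent Gaussian vectors $V^{(l)}$, $l=1,2,3$, with precision matrices $H_l(t)/(1-Dt^2)$. Since $t_1\sqrt D<\theta$, their spectra lie in a fixed compact subinterval of $(\kappa^{-1/2},\kappa^{1/2})$ when $\zeta$ is small.

At each port $j$, add six variables, using fresh standard normal noises:
$$\begin{aligned}
&U_1=\alpha V_j^{(1)}+\xi_1,&&U_2=\alpha V_j^{(2)}+\xi_2,&&U_3=\alpha^3V_j^{(3)}+\xi_3,\\
&U_4=\alpha(U_1+U_2)+\xi_4,&&U_5=\alpha U_4+\xi_5,&&Y_j=\beta(U_3+U_5)+c_j\xi_6 .
\end{aligned}$$
Here $0<\beta\le\alpha$, and $c_j=1-O(\alpha^2)$ is chosen so that $\operatorname{Var}Y_j=1$.

Each equation creates a clique on the variables it contains. So every new variable has degree at most three. Each $V_j^{(l)}$ gains one neighbor, and it had at most $d-1$ because $j$ is a port.

The joint precision matrix is within $O(\alpha)$ in spectral norm of the direct sum of the three precision matrices and an identity. For a small fixed $\alpha$, it belongs to $\mathcal G_{9N}(d,\kappa)$ after padding. Finally, Eq. (4) gives
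$$\operatorname{Cov}(Y_j,Y_k)=\beta^2\alpha^6\,\frac{1-Dt^2}{1-t^2}\,Z_{jk}.$$
Varying $\beta$ proves (ii). ∎

**One walk:** Call a walk *regular* if all its one-step extensions are self-avoiding. A regular walk of length $r\ge1$ is open and has ports at both ends with probability $(1-\delta)^r(1-(1-\delta)^D)^2$. Independently, $\chi(w)$ has the law of a variable $\chi$ with
$$\mathbb P(\chi=3)=\tfrac14,\qquad\mathbb P(\chi=-1)=\tfrac34,\qquad\mathbb E\chi=0 .$$
There are $dD^{r-1}$ walks of length $r$ from a vertex. We record that
$$dD^{r-1}(1-\delta)^r(1-(1-\delta)^D)^2=b\mu^r,\tag{5}$$
where $\mu=D(1-\delta)$ and $b=\frac dD(1-(1-\delta)^D)^2$.

## S:3 Proof of Theorem 2

Suppose that a pairwise estimator has worst-case squared risk at most $\varepsilon^2\le1$, with $n\le p^{1-\eta}$. We show that $\varepsilon\ge c$ for large $p$.

### S:3.1 Reduction to one scalar function

The class is invariant under signed permutations of the variables, and the loss is convex. Averaging the estimator over this group keeps it pairwise and does not increase its worst-case risk. We may therefore assume that all off-diagonal entries use one function $f$, which is odd in each argument.

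Let $x_0=1-\kappa^{-1/2}$. For $|x|\le x_0$, let $g(x)$ be the mean of $f$ when the two variables have unit variances and correlation $x$. These are exactly the correlations that unit-variance pairs can have in the class. Set $g(x)=x$ for $|x|>x_0$. The function $g$ is odd.

**Lemma S:3.** *There is a number $g_1=o(1)$ such that, for all real $x$,*
$$|g(x)-x|\le\varepsilon,\qquad|g(x)-g_1x|\le Cnx^2.\tag{6}$$
*For every model in the class and every set $P$ of unit-variance coordinates,*
$$\Big|\sum_{j\ne k\in P}\big(g(\Sigma_{jk})-\Sigma_{jk}\big)\Big|\le2\varepsilon|P|.\tag{7}$$

*Proof.* Jensen's inequality gives $\|\mathbb E\tilde\Sigma-\Sigma\|\le\varepsilon$. A model with one edge gives the first bound in Eq. (6). Testing against the indicator of $P$ and removing the diagonal gives Eq. (7).

Under $\Sigma=I$, the squared norm of one row gives $\mathbb E_0f^2\le1/(p-1)$. The likelihood ratio of correlation $x$ against correlation $0$ has an orthogonal Mehler expansion $\mathcal L_x=\sum_kx^kh_k$. Since $\mathbb E_0\mathcal L_x\mathcal L_y=(1-xy)^{-n}$, we have $\mathbb E_0h_k^2=\binom{n+k-1}k\le n^k$. Therefore, on $[-x_0,x_0]$,
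$$g(x)=\sum_{k\ge1}g_kx^k,\qquad|g_k|\le n^{k/2}/\sqrt{p-1}.$$
This gives $g_1=o(1)$. It also gives the second bound in Eq. (6) when $|x|\le\min\{x_0,1/(2\sqrt n)\}$. For larger $|x|$, use $|g(x)-g_1x|\le1+2|x|\le Cnx^2$. ∎

### S:3.2 Row sums on a random lift

By (ES), choose a $d$-regular graph of girth at least $\lfloor\eta\log p/(5\log D)\rfloor$ with $N_0\le p^{\eta/4}$ vertices. Let $\Gamma$ be a random lift of order $m=\lfloor p/(9N_0)\rfloor$. That is, replace each vertex by $m$ copies and each edge by an independent uniform perfect matching between the copies.

Then $N=mN_0\in[p/10,p/9]$ and $m\ge p^{1-\eta/4}/10$. Lifting does not reduce girth, so every outcome has girth at least $\gamma\log N$, where $\gamma=\eta/(6\log D)$.

Put $L=\lceil10\log N/\log(1/\nu)\rceil$. We use the critical weight
$$t=1/\mu .$$
Fix $\delta\in(0,\delta_0]$, independent of $p$, so small that $t\le t_1$ and, for large $p$,
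$$\Lambda:=\sum_{r=1}^L3dD^{r-1}t^r\le5L(1-\delta)^{-L}\le p^{\eta/8}.$$
For a function $F$, define
$$\mathcal S(F)=\frac1N\sum_{j\ne k\text{ ports}}F(Z^L_{jk}).$$

**Lemma S:4.** *Suppose that $F(0)=0$, $|F'(0)|\le M$, and $F'$ is $M$-Lipschitz. Then $|\mathcal S(F)|\le CM\Lambda^2$ always. Averaging over the lift, the deletions and the signs,*
$$\mathbb E\,\mathcal S(F)=b\sum_{r=1}^Lt^{-r}\,\mathbb EF(t^r\chi)+O(Mp^{\eta/2-1}\log^2p).$$

*Proof.* Fix a starting vertex $j$. Index its walks of lengths $1,\dots,L$ by their projections to the base graph. Put $x_w=t^{|w|}\chi(w)$ if $w$ is open and its ends are distinct ports, and $x_w=0$ otherwise. Then $|x_w|\le3t^{|w|}$, and the sum over row $j$ is
$$\sum_kF\Big(\sum_{w\text{ ends at }k}x_w\Big).$$
Since $\sum_w|x_w|\le\Lambda$, the first claim follows.

Expose the matchings along two given distinct walks. Each newly exposed edge reaches a previously visited vertex with probability at most $CL/m$. If this never happens, the exposed graph is a tree and the two walks have different ends. So they have the same end with probability at most $CL^2/m$. The same argument bounds the probability that a given walk is not regular.

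The Lipschitz condition gives $|F(x+y)-F(x)-F(y)|\le M|xy|$. By induction, the row sum differs from $\sum_wF(x_w)$ by at most
$$M\sum_{w\ne w'}|x_wx_{w'}|\,\mathbf 1\{w,w'\text{ have the same end}\}.$$
The expectation of this error is at most $CM\Lambda^2L^2/m$.

Given the lift, the mean of $F(x_w)$ for a regular walk follows from the one-walk computation. Since $|F(x)|\le CM|x|$ for $|x|\le3$, using that formula for all walks adds an expected error of at most $CM\Lambda L^2/m$. Now apply Eq. (5) with $\mu=1/t$, and average over $j$. ∎

### S:3.3 The bias telescopes

Choose a smooth $\omega\ge0$ with compact support in $(0,s_0)$ such that
$$\sum_{r\in\mathbb Z}\omega(st^{-r})=1\qquad(s>0).$$
To obtain one, take a bump that is positive on $[ts_0/2,s_0/2]$ and divide it by the sum of its dilates. Define
$$F(x)=\int_0^\infty\big(g(sx)-sx\big)\frac{\omega(s)}{s^2}\,ds,\qquad G(x)=\int_0^\infty\tilde g(sx)\frac{\omega(s)}{s^2}\,ds,$$
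where $\tilde g(y)=g(y)-g_1y$. Both functions are odd, and $F-G$ is linear with bounded slope. For $x>0$,
$$G(x)=x\int_0^\infty\frac{\tilde g(y)}{y^2}\,\omega(y/x)\,dy,\qquad G''(x)=x^{-3}\int_0^\infty\tilde g(y)\,\omega''(y/x)\,dy.\tag{8}$$
By Eq. (6), $|G(x)|\le Cnx^2$, $|G'(x)|\le Cn|x|$ and $|G''(x)|\le Cn$ for $x\neq0$. So Lemma S:4 applies to $F$ with $M=Cn$, and its error term is $o(1)$.

We now evaluate $\mathbb E\,\mathcal S(F)$ in two ways.

*From the risk bound.* On $\mathcal A$, apply Eq. (7) to the model of Lemma S:2(ii), and integrate against $\omega(s)s^{-2}ds$. This gives
$$\Big|\frac1N\sum_{j\ne k\text{ ports}}F(Z_{jk})\Big|\le C\varepsilon .$$
Replacing $Z$ by $Z^L$ costs at most $CnN\nu^L=o(1)$. The event $\mathcal A^c$ contributes at most $Cn\Lambda^2N^{-9}=o(1)$. Hence
$$|\mathbb E\,\mathcal S(F)|\le C\varepsilon+o(1).\tag{9}$$

*From the walks.* Since $\mathbb E\chi=0$,
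$$\mathbb EF(t^r\chi)=\mathbb EG(t^r\chi)=\tfrac14G(3t^r)-\tfrac34G(t^r).$$
Extending the sum in Lemma S:4 to all $r\ge1$ costs at most $Cnt^L=o(1)$. Put $\Phi(y)=\sum_{r\ge1}\omega(yt^{-r})$. This function equals $1$ near zero and vanishes for large $y$. By Eq. (8),
$$\sum_{r\ge1}t^{-r}\,\mathbb EG(t^r\chi)=\frac34\int_0^\infty\frac{\tilde g(y)}{y^2}\big(\Phi(y/3)-\Phi(y)\big)\,dy .$$
The sum and the integral can be exchanged because $|\tilde g(y)|/y^2\le Cn$.

The difference $\Phi(y/3)-\Phi(y)$ is supported in a compact subset of $(0,\infty)$ that does not depend on $n$ or $p$. There, Eq. (6) gives $\tilde g(y)=(1-g_1)y+O(\varepsilon)$. Frullani's formula gives
$$\int_0^\infty\frac{\Phi(y/3)-\Phi(y)}y\,dy=\log3 .$$
Therefore
$$\mathbb E\,\mathcal S(F)=\tfrac34\,b\log3+O(\varepsilon)+o(1).\tag{10}$$

All $o(1)$ terms are uniform over the estimator and over $n\le p^{1-\eta}$. Eqs. (9) and (10) force $\varepsilon\ge c$. This proves Theorem 2. ∎

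### S:3.4 Proof of Corollary 3

Take $\lfloor p/p'\rfloor$ disjoint blocks of $p'=\lfloor p^{0.3}\rfloor$ variables. For large $p$ we have $n\le(p')^{0.9}$. Let $c_0\le1$ be the constant of Theorem 2 for $\eta=0.1$.

Restrict $\tilde\Sigma$ to one block and clip its entries to $[-2\sqrt\kappa,2\sqrt\kappa]$. The result is pairwise, and its error is at most $3\sqrt\kappa\,p'$. By Theorem 2, some model on the block makes this error exceed $\sqrt{c_0}/2$ with probability at least $c/(p')^2$. Clipping is inactive whenever the unclipped error is at most $\sqrt{c_0}/2$, so the same holds without clipping.

Take the direct sum of these models. The block errors are independent because $\tilde\Sigma$ is pairwise. Since $p/(p')^3\to\infty$, one of them exceeds $\sqrt{c_0}/2$ with probability tending to one.

Finally, $\|\tilde\Sigma^{-1}-\Omega\|\le c'\le1/(2\sqrt\kappa)$ would imply $\|\tilde\Sigma-\Sigma\|\le2\kappa c'$. Taking $c'$ small gives the last claim. ∎

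## S:4 Proof of Theorem 4

We now use a negative, supercritical weight. Put $t=-t_1$ and $\gamma=1/(2\log D)$. Fix $\delta\in(0,\delta_0]$ with $\mu t_1>1$ and $\mu\ge1.9$.

Let $L=\lceil2\log n/\log(1/\nu)\rceil$. By (ES), choose $\Gamma$ with girth greater than $2L+2$ and at least $\gamma\log N$, and with $n\le N\le n^C$. From each vertex, all walks of length at most $L$ are regular and have distinct ends.

*Step 1: an indefinite block.* Fix $v\in[v_n,v_0]$. For small $v_0$, there is an odd $R$ such that
$$s:=\frac v{3t_1^{R+1}}\in(t_1^2s_0,\ s_0].$$
For large $n$ we have $R+2\le L$. On $\mathcal A$, use the model of Lemma S:2(ii) with this $s$.

Call two ports *close* if an open walk of length at most $R+2$ joins them. Every other pair of ports has covariance at most $vt_1^2+Cn^{-2}<v/2$ in absolute value, so it is thresholded to zero on $\mathcal E$. Define
$$S=\frac1N\sum_{j\ne k\text{ close}}\rho_v(\hat\Sigma_{Y_jY_k})$$
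on $\mathcal A$, and $S=0$ otherwise.

For $x>0$, let $\psi(x)=\mathbb E\rho_1(x\chi)$. This function equals $0$ for $x\le1/3$, equals $(3x-1)/4$ on $[1/3,1]$, and equals $1/2$ for $x\ge1$. Put $x_r=st_1^r/v=t_1^{r-R-1}/3$. Since $t_1\le0.55$,
$$\psi(x_r)=\tfrac12\quad(r<R),\qquad\psi(x_R)\ge0.2,\qquad\psi(x_r)=0\quad(r>R).$$
By Eq. (5), the sum defining $S$, with $sZ^L_{jk}$ in place of the sample covariances and without the restriction to $\mathcal A$, has mean
$$bv\sum_{r=1}^R(-\mu)^r\psi(x_r)\le bv\mu^R\Big(\frac1{2(1+\mu)}-0.2\Big)\le-0.02\,bv\mu^R .$$

The expected number of close pairs is at most $CN\mu^R$, and $\rho_v$ is $1$-Lipschitz. Sampling and truncation therefore change this mean by at most $C\mu^R/\sqrt n$. This is $o(v\mu^R)$, because $v\sqrt n\ge a\sqrt{\log p}$. The event $\mathcal A^c$ contributes $o(1)$.

Also $v\mu^R\ge c(\mu t_1)^R$, and $R\to\infty$ as $v\to0$. So $\mathbb ES\le-10$ if $v_0$ is small and $n$ is large. Since $\mathbb ES^2\le CN^2$, Cauchy–Schwarz gives $\mathbb P(S<-3)\ge cN^{-2}$.

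On $\{S<-3\}\cap\mathcal E$, the indicator vector of the $Y$ coordinates has a negative quadratic form under $T_v(\hat\Sigma)$. For large $C_0$, we have $p^{-4}=o(N^{-2})$. Hence there is a fixed $\Omega^\circ\in\mathcal G_{9N}(d,\kappa)$ under which $T_v(\hat\Sigma)$ has a negative eigenvalue with probability at least $cN^{-2}$.

*Step 2: a nearly singular block.* For $u\in[0,1]$, let $\Omega_u=(1-u)I+u\Omega^\circ$. This path stays in the class. Couple its sample covariances by
$$\hat\Sigma_u=\Omega_u^{-1/2}\,\hat\Sigma_0\,\Omega_u^{-1/2},$$
where $\hat\Sigma_0$ is the sample covariance of standard normal data.

With probability at least $cN^{-2}$, both $\|\hat\Sigma_0-I\|_\infty\le v_n/2$ holds and $T_v(\hat\Sigma_1)$ has a negative eigenvalue. On this event, $T_v(\hat\Sigma_0)$ is a positive diagonal matrix. By continuity, $T_v(\hat\Sigma_u)$ is singular for some $u$. On the same event $\|\hat\Sigma_0\|\le CN$, so $u\mapsto T_v(\hat\Sigma_u)$ is $CN^2$-Lipschitz in spectral norm.

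Put $\tau=1/(18Nn)$. The smallest singular value is then at most $\tau$ on a set of $u$ of measure at least $c\tau N^{-2}$. By Fubini's theorem, some fixed $u$ satisfies
$$\mathbb P\big(s_{\min}(T_v(\hat\Sigma_u))\le\tau\big)\ge c\tau N^{-4}.$$

*Step 3: all threshold levels at once.* Cover $[v_n,v_0]$ by a grid of mesh $\tau/(9N)$. For each grid point, take $\lceil nN^4/\tau\rceil$ copies of its block from Step 2. Let $\Omega$ be the direct sum of all these blocks. Its dimension is at most $n^{C_0}$ for a suitable $C_0$, and we pad it to dimension $p$.

The blocks are independent. Except with probability $n^Ce^{-cn}$, every grid point has a block whose smallest singular value is at most $\tau$. Moving $v$ by one mesh width changes a block by at most $\tau$ in spectral norm. So for every $v\in[v_n,v_0]$, some block has smallest singular value at most $2\tau=1/(9Nn)$. That block has dimension $9N$. It is therefore singular, or its inverse has an entry of size at least $n$.

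On $\mathcal E$, the matrix $T_v(\hat\Sigma)$ is block diagonal for all $v\ge v_n$. The total failure probability is at most $p^{-4}+n^Ce^{-cn}\le1/n$. ∎
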